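# Wasserstein Demand Ambiguity Can Fail to Regularize Supply Allocation at Every Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

One motive for distributionally robust optimization is the hope that it regularizes a data-driven decision. For two-stage programs with right-hand-side uncertainty, Duque, Mehrotra, and Morton recommend bounded supports and quadratic transport costs, and they test three models on a supply-allocation problem. We bound what such models can guarantee for that problem.

For each integer $\kappa\ge2$ we construct networks with $G$ facilities, polynomially many sites, and dependent demands of unit total. For sample sizes from a power of $\ln G$ up to $G^{1-1/\kappa}$, with high probability, every optimal solution of all three models has excess cost at least inverse polylogarithmic in $G$, at every radius. The exponent of $G$ cannot exceed one. In a second family, the excess cost stays constant for sample sizes from $\ln G$ up to $\exp((\ln G)^{1/6})$. With one linear first-stage constraint, the same bounds hold for at least one optimal solution of every transport model that treats sites with equal demand histories alike.

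In contrast, a Wasserstein ball that also perturbs the yields of the facilities has expected excess cost $O(\sqrt{(\ln G)/n})$ with $n$ samples. This holds whenever total demand and the shortage penalty are bounded and unit costs are bounded away from zero.

**Keywords:** Distributionally robust optimization, two-stage stochastic programming, Wasserstein distance, sample complexity, locally decodable codes.

## 1 Introduction

A decision computed by sample average approximation (SAA) can fit the observed scenarios well and serve new ones poorly. Distributionally robust optimization (DRO) is often proposed as a remedy. It optimizes against all distributions near the empirical one, and the radius of that neighborhood is tuned for out-of-sample performance.

Duque, Mehrotra, and Morton [9] examine this approach for two-stage linear programs with a random right-hand side. An order-one Wasserstein ball on the whole space only adds a constant to the SAA objective. (Their extension of this fact to all convex cones has a counterexample [6].) They therefore turn to box supports and quadratic transport costs, which can change the decision, and they report out-of-sample gains on a supply-allocation problem. Byeon [5] gives further arguments for the quadratic cost. We ask whether these gains can be turned into a guarantee: with the best radius, do the recommended models need substantially fewer samples than SAA for supply allocation?

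There is room for such a guarantee. With $G$ facilities and fixed accuracy, the general bounds for SAA require about $G$ samples [7, 20], as does the bound of Epstein and Ma [11] for inventory placement. Mirror descent needs only order $\ln G$ samples [17], and norm regularization can also remove polynomial dependence on the dimension [15, 19]. Dvinskikh [10] compares SAA with stochastic approximation for the related Wasserstein barycenter problem.

The closest lower bounds concern empirical minimization of general convex losses. Shalev-Shwartz et al. [19] show that it can overfit. Feldman [12] shows that some minimizer can overfit until the sample size is linear in the dimension, and Burla and Livni [4] extend this to all minimizers. These results use specially designed losses and involve no ambiguity set. Comparisons of DRO with SAA such as [1, 14] concern particular objectives or large samples in fixed dimension.

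We keep the transportation recourse of [9] and prove lower bounds that hold for whole families of ambiguity sets at once. The radius may thus be selected with knowledge of the true distribution.

- **Theorem 1** treats every ambiguity set that is closed under exchanging the demands of sites with equal histories. On an instance with one linear first-stage constraint, some optimal solution overfits.
- **Theorem 2** treats a class of Wasserstein models that contains the three tested in [9]. On an instance with no such constraint, with high probability, every optimal solution overfits.
- **Theorem 3** shows that ambiguity about the facilities' yields gives a sample size logarithmic in $G$, under assumptions that both instances satisfy.

The lower bounds last until $G^{1-1/\kappa}$ samples at inverse polylogarithmic accuracy, and until $\exp((\ln G)^{1/6})$ samples at constant accuracy. They are worst-case statements. Our instances have dependent demands, many sites that never order, and costs that are not planar distances, so they do not conflict with the experiments in [9].

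Section 2 states the model. Section 3 constructs the networks and proves the lower bounds. Section 4 treats yield ambiguity, and Section 5 concludes.

### Notation

We write $[n]=\{1,\dots,n\}$ and $b_+=\max\{b,0\}$. For a vector $v$ and an index set $S$, let $v(S)=\sum_{i\in S}v_i$. For $v\geq0$, $|v|$ is the sum of all components.

## 2 Distributionally robust supply allocation

There are $G\ge2$ facilities and a set $\mathcal D$ of $m$ demand sites. Supplies $x$ are chosen before the demands $\xi$ are known. As in [9, model (32)], the recourse cost is

$$
\begin{aligned}
V(x,\xi)=\min_{y,u,v\ge0}\ &\sum_{g,d}c_{gd}y_{gd}+\rho\sum_d u_d+h\sum_g v_g\\
\text{s.t. }&\sum_d y_{gd}+v_g=x_g\ \ \forall g,\qquad \sum_g y_{gd}+u_d\ge\xi_d\ \ \forall d .
\end{aligned}
$$

We assume the following throughout.

**(A.1)** The first-stage region $\mathcal X\subseteq\mathbb R^G_+$ is closed, convex, and contains $0$.

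**(A.2)** The costs satisfy $h=1$, $\rho\ge2$, and $c_{gd}\ge1/2$.

**(A.3)** The observations $\xi^1,\dots,\xi^n$ are independent draws from a distribution under which $\xi\ge0$ and $|\xi|\le M$.

By linear programming duality, for $x\ge0$,

$$
V(x,\xi)=\max_{(\alpha,\beta)\in\Pi}\ \alpha^\top x+\beta^\top\xi,\qquad
\Pi=\{(\alpha,\beta):\alpha_g+\beta_d\le c_{gd},\ -\rho\le\alpha_g\le1,\ 0\le\beta_d\le\rho\}.\tag{1}
$$

The added bound $\alpha_g\ge-\rho$ is harmless, since the best $\alpha_g$ for a given $\beta$ is $\min\{1,\min_d(c_{gd}-\beta_d)\}$. In particular, $V(\cdot,\xi)$ is convex and $\rho$-Lipschitz in the $L_1$-norm.

Let $F(x)=\mathbb E\,V(x,\xi)$ be the true cost, let $F^*=\min_{\mathcal X}F$, and let $F_n(x)=\frac1n\sum_\sigma V(x,\xi^\sigma)$. The *excess cost* of $x$ is $F(x)-F^*$. For a nonempty ambiguity set $\mathcal P$, the DRO problem is

$$
\min_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}[V(x,\xi)].\tag{2}
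$$

Its objective is lower semicontinuous and at least $|x|/2$, so a minimizer exists.

**Definition 1 (Wasserstein ball).** *Let $\mathbb Q$ be the empirical distribution and let $p,\omega\in[1,\infty]$. The ball of order $\omega$, norm $L_p$, radius $\varepsilon$, and support $\Xi$ consists of the distributions of those $\Xi$-valued $\xi$ that can be coupled with $\xi'\sim\mathbb Q$ so that $\mathbb E\|\xi-\xi'\|_p^\omega\le\varepsilon^\omega$. For $\omega=\infty$ we require $\|\xi-\xi'\|_p\le\varepsilon$ almost surely.*

The experiments in [9] use three such balls. Two have $p=\omega=1$, with either the empirical support or a box $[0,u]^m$. The third has $p=\omega=2$ and $\Xi=\mathbb R^m$.

We state the lower bounds for the two regimes of Table 1. The penalty $\rho$ and the integer $\kappa\ge2$ are fixed as $G$ grows.

| Regime | $\underline n$ | $\bar n$ | $\delta$ |
|---|---|---|---|
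| (a) | $(\ln G)^{5\kappa+5}$ | $G^{1-1/\kappa}$ | $(\ln G)^{-2\kappa-2}$ |
| (b) | $\ln G$ | $\exp((\ln G)^{1/6})$ | $0.99$ |

Table 1: Sample sizes and accuracies in the lower bounds.

## 3 Networks and lower bounds

### 3.1 A network that decodes its supplies

A *linked network* is a bipartite graph on facilities and sites in which every facility has a link. We set $c_{gd}=c_g\in[1/2,1]$ on links and $c_{gd}=\rho+1$ elsewhere. Let $\mathcal N(S)$ be the set of facilities linked to some site of $S$.

**Lemma 1.** *In a linked network, for $x\ge0$ and $\xi\in\mathbb R^m$,*

$$
V(x,\xi)=c^\top x+\rho\operatorname{sh}(x,\xi),\qquad\text{where}\quad \operatorname{sh}(x,\xi)=\max_{S\subseteq\mathcal D}\ \{\xi(S)-x(\mathcal N(S))\}.
$$

*Proof.* For each $S$, the point $\beta=\rho\mathbf 1_S$, $\alpha=c-\rho\mathbf 1_{\mathcal N(S)}$ lies in $\Pi$, which gives the lower bound. By the max-flow min-cut theorem, all but $\operatorname{sh}(x,\xi)$ of the positive demand can be served over links. The model permits over-delivery, so any remaining supply can also be sent over a link. This solution attains the bound. □

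As in [12], the overfitted decision is a codeword that depends on the sample. We use Reed–Muller codes, whose symbols can be decoded along lines [21]. The network performs the decoding through a version of the classical reduction from reachability to matching [8].

Fix integers $r,k\ge2$ and a prime $q$ with $rk<q\le2rk$. Let $\mathbb F$ be the field with $q$ elements, and put

$$
H=\{0,\dots,k-1\}\subset\mathbb F,\qquad N=k^r,\qquad W=q^{r+1}.
$$

For $I\subseteq H^r$, let $f_I:\mathbb F^r\to\mathbb F$ be the polynomial of degree less than $k$ in each variable that agrees on $H^r$ with the indicator of $I$. Its restriction to a line has degree at most $r(k-1)\le q-2$. Since $\sum_{u\in\mathbb F}u^i=0$ for $0\le i\le q-2$, we have

$$
\sum_{w\in L\setminus\{z\}}f_I(w)=-f_I(z)\qquad\text{for every line $L$ through $z$.}\tag{3}
$$

**Facilities.** The facilities are the triples $(w,s,a)\in\mathbb F^r\times\mathbb F\times\mathbb F$. Those sharing $(w,s)$ form a *depot*. Given $I$, a facility is *active* if $a=f_I(w)$. Each of the $W$ depots has one active facility.

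**Gadgets.** Sites come in three kinds of gadgets.

- A *neutral gadget* at $w$ has sites indexed by $s\in\mathbb F$. Site $s$ is linked to the whole depot $(w,s)$.
- A *pin* at $w$ has sites indexed by $s\in\mathbb F$. Site $s$ is linked only to $(w,s,1)$.
- A *check* is specified by distinct points $w_1,\dots,w_j$ with $j\ge2$, an equation $\sum_i\lambda_if(w_i)=b$, and a start $s_0\in\mathbb F$. Take nodes $(i,s)$ for $0\le i\le j$ and $s\in\mathbb F$. View facility $(w_i,s,a)$ as an edge from $(i-1,s)$ to $(i,s+\lambda_ia)$. Declare $(j,s_0+b)$ and all $(0,s)$ with $s\ne s_0$ *void*. The other $jq$ nodes are the sites, each linked to its incident edges.

In a check, the active edges form $q$ disjoint paths that cover all nodes. If $f_I$ satisfies the equation, each path has exactly one void node, at one of its ends. The active edges can then be matched perfectly to the sites. If the equation fails, the path from $(0,s_0)$ consists of $j+1$ sites that are linked to only $j$ active facilities.

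**Blocks.** A *block* is a family of gadgets that uses each point of $\mathbb F^r$ exactly once, so it has $W$ sites. Different blocks have disjoint sites.

- The *query block* of $z\in H^r$ has a neutral gadget at $z$. On each line $L$ through $z$ it has a check of $\sum_{w\in L\setminus\{z\}}f(w)=-1$, with start $0$.
- The *pinned query block* of $z$ is the same, except that it has a pin at $z$.
- The *neutral block* has only neutral gadgets.
- The *interpolation block* $(i,u,s_0)$, for $i\in[r]$, $u\in\mathbb F\setminus H$, and $s_0\in\mathbb F$, has one check with start $s_0$ on each line parallel to axis $i$. Here $w_1$ is the point with $i$th coordinate $u$, and $w_2,\dots,w_{k+1}$ are the points with $i$th coordinate in $H$. The equation is Lagrange's formula for polynomials of degree less than $k$, written with $\lambda_1=-1$ and $b=0$. All other points are neutral.

We call the neutral and interpolation blocks *structural*. There are at most $q^3$ of them, and every $f_I$ satisfies all their equations.

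**Powers.** We amplify shortages with a direct product, as is done for statistical distance in [18]. Let $t\in\{1,q^4\}$. The facilities of the *core network* are the $t$-tuples of the facilities above. The sites of a block become the $t$-tuples of its sites. Two tuples are linked if they are linked in every coordinate, and a tuple is active if every coordinate is active.

There are now $U=W^t$ active facilities, and $U$ sites in each block. The *scenario* of a block puts demand $1/U$ on each of its sites and zero elsewhere. The allocation $x^I$ puts supply $1/U$ on each active facility and zero elsewhere. Let $\delta_t=q^{-2}$ if $t=1$, and $\delta_t=1-8/q$ if $t=q^4$.

**Lemma 2.** *Let $I\subseteq H^r$.*

1. *The active facilities can be matched perfectly to each structural block, and to the query block, pinned or not, of each $z\in I$.*
2. *If $\xi$ is the scenario of a query block, pinned or not, of $z\notin I$, then some set $S$ of its sites satisfies $x^I(\mathcal N(S))\le4/q$ and $\xi(S)-x^I(\mathcal N(S))\ge\delta_t$.*

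*Proof.* For $t=1$, part 1 follows from (3) and the description of the checks. Products of perfect matchings give the general case.

For part 2, first let $t=1$. By (3), all $(q^r-1)/(q-1)$ checks fail. Each has a path with $q$ sites and $q-1$ active neighbors. Let $S_1$ be the union of these paths, and put $\mu=\xi(S_1)$ and $\nu=x^I(\mathcal N(S_1))$. Then $\nu\le1/q\le\mu$ and $\mu-\nu=\mu/q\geq q^{-2}$.

For $t=q^4$, let $S$ consist of the sites of the block with at least $t(\mu+\nu)/2$ coordinates in $S_1$. Every neighbor of $S$ has at least that many coordinates in $\mathcal N(S_1)$. Both $\xi$ and $x^I$ are product probability distributions. Chebyshev's inequality therefore bounds each of $1-\xi(S)$ and $x^I(\mathcal N(S))$ by

$$
\frac{4\mu}{t(\mu-\nu)^2}\le\frac{4q^3}{t}=\frac4q.\qquad\square
$$

**Parameters.** Both instances below have $q^{(r+2)t}\le G\le2q^{(r+2)t}$, and we let $r\to\infty$.

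In regime (a), take $k=r^\kappa$ and $t=1$. Then $\ln G\sim(\kappa+1)r\ln r$, $\ln(N/q)\sim\kappa r\ln r$, and $q=o((\ln G)^{\kappa+1})$. In regime (b), take $k=2$ and $t=q^4$. Then $q=\Theta(r)$, $N=2^r$, and $\ln G=\Theta(r^5\ln r)$. In both cases, for large $r$,

$$
q^5\le\underline n,\qquad\bar n\le N/q,\qquad\delta\le(1-4/q)\,\delta_t,\qquad q\ge\max\{11,2\rho\}.\tag{4}
$$

### 3.2 Ambiguity sets that ignore site labels

Given the sample, put two sites in the same *class* if their demands agree in every observation. Let $\mathfrak S$ be the group of permutations of the sites that preserve each class.

**Definition 2 (Label-blind ambiguity set).** *The set $\mathcal P$ is label-blind if, whenever $\xi$ has a distribution in $\mathcal P$ and $\pi:\mathbb R^m\to\mathfrak S$ is measurable, the distribution of $\pi(\xi)\xi$ is also in $\mathcal P$.*

A transport ball with cost $c(\cdot,\cdot)$ is label-blind if its support is invariant under $\mathfrak S$ and $c(\pi\xi,\xi^\sigma)=c(\xi,\xi^\sigma)$ for all $\pi\in\mathfrak S$ and $\sigma\in[n]$. Indeed, permuting the destination of a unit of mass then leaves its transport cost unchanged.

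Because $\mathfrak S$ fixes the data, this condition holds whenever the cost and support are computed from the data by a rule that commutes with relabeling the sites. Examples include all orders and $L_p$-norms, boxes fitted site by site, and Mahalanobis costs built from a shrunken sample covariance. Every set of distributions on the empirical support is also label-blind.

**Theorem 1.** *In each regime of Table 1, for infinitely many $G$, there is an instance satisfying (A.1)–(A.3) with $M=2$ and $m\le G^9$ for which the following holds. The region $\mathcal X$ is $\mathbb R^G_+$ intersected with one linear equation. For every $n\le\bar n$, every possible sample, and every nonempty label-blind $\mathcal P$, problem (2) has an optimal solution with excess cost at least $\rho\delta$.*

*Proof.* **The instance.** The network has two regions with no links between them, and all $c_g=1$. Let $A=2^tN$.

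Region 1 is the core network with its $N$ unpinned query blocks. It also has $UA$ dummy sites, each linked to every core facility. Region 2 has $U$ facilities. Each of them is linked to $A$ private dummy sites and to one private site for each $z\in H^r$. The set $\mathcal X$ requires the two regions to receive equal total supply. For large $r$ we have $m=2U(N+A)\le G^9$.

To generate a demand vector, draw $z\in H^r$ uniformly. Put demand $1/U$ on each site of its query block and on each of its $U$ sites in region 2.

Let $I$ be the set of observed $z$. Each $z\in I$ gives one class of $2U$ sites. All remaining sites form one class $C_0$. With $\bar A=A+N-|I|$, each facility of region 2 serves one site of each observed class and $\bar A$ sites of $C_0$. Region 1 contains exactly $U$ times these numbers.

For $\theta\geq0$, let $x^{I,\theta}$ equal $\theta x^I$ in region 1 and $\theta/U$ at each facility of region 2.

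**The allocations $x^{I,\theta}$ contain an optimum.** Let $x\in\mathcal X$ have total $\theta$ in each region. We claim that

$$
\text{for every }\xi\in\mathbb R^m\text{ there is }\pi\in\mathfrak S\text{ with }V(x^{I,\theta},\xi)\le V(x,\pi\xi).\tag{5}
$$

Let $S$ attain $\operatorname{sh}(x^{I,\theta},\xi)$. Suppose $\mathcal N(S)$ contains $j_1$ active core facilities and $j_2$ facilities of region 2, and put $j=j_1+j_2$. Then

$$
V(x^{I,\theta},\xi)=2\theta+\rho\,(\xi(S)-j\theta/U).
$$

By Lemma 2, $S$ has at most $j$ sites in each observed class.

The set $S$ also has at most $j\bar A$ sites in $C_0$. Region 2 contributes at most $j_2\bar A$. If $j_1=U$, region 1 contributes at most $U\bar A$. If $j_1<U$, then $S$ contains no dummy site of region 1. Every site of an unpinned query block has an active neighbor, and every facility has at most $2^t$ links into each block. Region 1 then contributes at most $j_12^tN\le j_1\bar A$.

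Now choose a set $T$ of facilities. If $j\le U$, take the $j$ facilities of region 2 with the smallest supplies under $x$. Otherwise, take all of region 1 and the $j-U$ facilities of region 2 with the smallest supplies. In both cases $x(T)\le j\theta/U$.

The sites linked to $T$ have no neighbors outside $T$. They include $j$ sites of each observed class and $j\bar A$ sites of $C_0$. Hence some $\pi\in\mathfrak S$ moves the demands of $S$ onto such sites. Lemma 1 gives $V(x,\pi\xi)\ge2\theta+\rho(\xi(S)-x(T))$, which proves (5).

Taking the first suitable $\pi$ in a fixed ordering of $\mathfrak S$ gives a measurable selection. By Definition 2, the objective of (2) is no larger at $x^{I,\theta}$ than at $x$. Thus some $x^{I,\theta}$ is optimal.

**Every $x^{I,\theta}$ overfits.** A new $z$ lies outside $I$ with probability at least $1-1/q$. Lemma 2 and the shortage in region 2 give

$$
F(x^{I,\theta})\ge2\theta+\rho(1-\theta)_+-\frac{4\rho}q(\theta-1)_++\rho\Big(1-\frac1q\Big)\delta_t\ \ge\ 2+\rho\delta,
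$$

where the last step uses $2\le\rho\le q/2$ and (4). The allocation $x^{H^r,1}$ never has a shortage, so $F^*\le2$. □

### 3.3 Ambiguity sets for which every solution overfits

Theorem 1 leaves open whether careful tie-breaking could help. We now exclude this for the models tested in [9] and many others.

**Theorem 2.** *In each regime of Table 1, for infinitely many $G$, there is an instance satisfying (A.1)–(A.3) with $M=1$, $m\le G^9$, and $\mathcal X=\mathbb R^G_+$ for which the following holds. Let $\underline n\le n\le\bar n$. With probability at least $0.99$, every optimal solution of (2) has excess cost at least $\rho\delta$, simultaneously for all of these ambiguity sets:*

1. *every set of distributions on $\{\xi^1,\dots,\xi^n\}$ that contains $\mathbb Q$;*
2. *every Wasserstein ball with $\varepsilon>0$, $\omega\le p$, and $\Xi=J^m$, where $J$ is a closed interval containing the observed demands;*
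3. *every Wasserstein ball with $\varepsilon>0$, any $p,\omega\in[1,\infty]$, and $\Xi=\mathbb R^m$ or $\mathbb R^m_+$.*

The proof has two parts. A small discount first makes $x^I$ a sharp minimizer of the sample average. The general plan of letting the sample write a message, which then forces a codeword, also appears in [4]. We then add a facility that is far more exposed to perturbations of demand than the core is. Any perturbation strong enough to move the core away from $x^I$ causes this facility to be overstocked.

For a core facility $g$, let $\chi_g\in[0,1]$ be the fraction of its $t$ coordinates that have the form $(z,s,0)$ with $z\in H^r$. Put $\eta=q^{-2r}$ and $\Lambda=q^{6r}$.

**Lemma 3.** *Suppose a sample of size $n\le N$ consists, with repetitions allowed, of the scenarios of all structural blocks and of the pinned query blocks of all $z\in I$. For supplies $x\ge0$ on the core, let*

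$$
\Gamma(x)=|x|-1+\frac2n\sum_{\sigma}\operatorname{sh}(x,\xi^\sigma)+\eta\,\chi^\top(x^I-x).
$$

*Then $\|x-x^I\|_1\le4t\Lambda\,\Gamma(x)$.*

*Proof.* Since $\operatorname{sh}(x,\xi^\sigma)\ge(1-|x|)_+$, we have

$$
|x|-1+\frac2n\sum_\sigma\operatorname{sh}(x,\xi^\sigma)\ \ge\ (|x|-1)_++\frac1n\sum_\sigma\operatorname{sh}(x,\xi^\sigma).\tag{6}
$$

We first show that $\|x-x^I\|_1\le\Lambda\Gamma(x)$ when $t=1$. In Steps 1 and 2 we multiply all supplies, demands, and $\Gamma$ by $W$, so that each positive demand equals one. Define

$$
\tau_1=\max\Big\{(|x|-W)_+,\ \max_\sigma\operatorname{sh}(x,\xi^\sigma)\Big\},\qquad
\tau_2=\sum_{z\in H^r\setminus I}\ \sum_{s}(1-x_{z,s,0})_+,\qquad\tau=\tau_1+\tau_2.
$$

By the neutral block, any $j$ depots together hold at least $j-\tau_1$. Applying this to the other depots shows that they hold at most $j+2\tau_1$.

*Step 1: $\Gamma(x)\ge\eta\tau$.* Apply the upper bound to the depots $(z,s)$ with $z\in H^r\setminus I$ and $x_{z,s,0}>1$. This gives

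$$
\sum_{z\in H^r\setminus I}\sum_s(1-x_{z,s,0})\ge\tau_2-2\tau_1.
$$

For $z\in I$, the pin gives $\sum_sx_{z,s,1}\ge q-\tau_1$, and hence $\sum_sx_{z,s,0}\le3\tau_1$. Together with (6),

$$
\Gamma(x)\ge\frac{\tau_1}n+\eta\big(\tau_2-(3n+2)\tau_1\big)\ge\eta\tau.
$$

The last step holds because $n\le(q/2)^r$ implies $6n^2\eta\le1$.

*Step 2: propagation.* We show by induction on $i=0,\dots,r$ that

$$
x_{w,s,f_I(w)}\ge1-q^{2i}\tau\qquad\text{for all }w\in\mathbb F^i\times H^{r-i},\ s\in\mathbb F.\tag{7}
$$

For $i=0$ this follows from the pins and the definition of $\tau_2$. For $i\geq1$, it suffices to treat $w$ whose $i$th coordinate $u$ lies outside $H$. Fix $s$ and $a\ne f_I(w)$, and put $s_0=s-a+f_I(w)\ne s$.

Consider the check with $w_1=w$ in the interpolation block $(i,u,s_0)$. Its active path from $(0,s_0)$ passes through $(1,s-a)$ and ends at a void node. Let $S$ consist of all sites of the check except the $k$ interior nodes of this path.

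The last $k$ edges of the path are not linked to $S$, and the induction hypothesis applies to them. The edge $(w,s,a)$ is not linked to $S$ either, because it joins the void node $(0,s)$ to $(1,s-a)$. The check uses $(k+1)q$ depots, so

$$
(k+1)q-k-\tau\ \le\ x(\mathcal N(S))\ \le\ (k+1)q+2\tau-k(1-q^{2i-2}\tau)-x_{w,s,a}.
$$

Thus $x_{w,s,a}\le(3+kq^{2i-2})\tau\le q^{2i-1}\tau$, using $k+3\le q$. The depot $(w,s)$ holds at least $1-\tau$. Subtracting its $q-1$ inactive facilities proves (7).

From (7) with $i=r$ and Step 1,

$$
\|x-x^I\|_1=|x|-W+2\sum_g(x^I_g-x_g)_+\le3q^{3r+1}\tau\le\Lambda\,\Gamma(x).
$$

*Step 3: general $t$.* Return to the original scaling. Let $x^{(1)},\dots,x^{(t)}$ be the coordinate marginals of $x$. Each has total $|x|$, and $\chi^\top x$ is the average of the corresponding quantities for the marginals. Sets of sites that restrict only one coordinate show that the shortage of a marginal is at most that of $x$.

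Hence $\Gamma(x)$ is at least the average of the values of $\Gamma$ at the marginals. By the case $t=1$, the $L_1$-distances between the marginals of $x$ and those of $x^I$ sum to at most $t\Lambda\Gamma(x)$. In particular, the inactive facilities hold at most $t\Lambda\Gamma(x)$, and $\chi^\top(x-x^I)\le\Lambda\Gamma(x)$.

Let $d_0$ be the shortage of $x$ on the neutral block. By (6),

$$
(|x|-1)_++d_0/n\le(1+\eta\Lambda)\Gamma(x).
$$

Each site of that block has exactly one active neighbor, and these neighbors are distinct. So $\sum_g(x^I_g-x_g)_+\le d_0+t\Lambda\Gamma(x)$. Therefore

$$
\|x-x^I\|_1\le\big(2n(1+\eta\Lambda)+2t\Lambda\big)\Gamma(x)\le4t\Lambda\,\Gamma(x).\qquad\square
$$

*Proof of Theorem 2.* **The instance.** Take the core network with all structural blocks and all pinned query blocks, and set $c_g=1-\eta\chi_g/2$. It has $m_0\le G^2$ sites. Let

$$
K=\lceil128\rho^2t\Lambda q^3m_0\rceil.
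$$

Add $K$ *isolated* sites with no links. Add one *reserve* facility with unit cost $1/2$, linked to $K$ private reserve sites. Since $t\Lambda q^3\le G^6$, we have $m\le G^9$ for large $r$. We write a decision as $(x,x_0)$, where $x$ is the core supply and $x_0$ is the reserve supply.

With probability $1/q$, demand is the scenario of a uniformly chosen structural block. Otherwise it is the scenario of a uniformly chosen pinned query block. Since $n\ge q^5$, all structural blocks are observed with probability at least $1-q^3e^{-q}$, which exceeds $0.99$ for large $r$. Fix such a sample, and let $I$ be the set of observed $z$. The rest of the proof is deterministic.

**Solutions near $x^I$ overfit.** The decision $(x^{H^r},0)$ shows that $F^*\le1$. Suppose $\|x-x^I\|_1\le q^{-3}$. Reserve supply only adds to the true cost, so Lemma 2, the Lipschitz bound, and (4) give

$$
F(x,x_0)\ge1-\eta+\rho(1-1/q)^2\delta_t-\rho q^{-3}\ge1+\rho(1-4/q)\delta_t\ge F^*+\rho\delta.\tag{8}
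$$

**Case 1.** The objective of (2) is at least $F_n$. Equality holds at $(x^I,0)$, whose cost is the same in every observed scenario. By (6) and $\rho\geq2$,

$$
F_n(x,x_0)-F_n(x^I,0)\ge\Gamma(x)/2.
$$

Lemma 3 shows that every optimal solution has $x=x^I$, and (8) applies.

**Cases 2 and 3.** Let $(\hat x,\hat x_0)$ be optimal. For $\omega<\infty$ we use strong duality [2, Theorem 1]. For a continuous loss $\ell$ and closed $\Xi$, the worst-case expectation over the ball equals

$$
\min_{\gamma\ge0}\ \gamma\varepsilon^\omega+\frac1n\sum_\sigma\sup_{\xi\in\Xi}\{\ell(\xi)-\gamma\|\xi-\xi^\sigma\|_p^\omega\},
$$

and the minimum is attained. Let $\hat\gamma$ attain it at $(\hat x,\hat x_0)$, and put $\varphi(y)=\hat\gamma y^\omega$. For $\omega=\infty$, let $\varphi$ be $0$ on $[0,\varepsilon]$ and $+\infty$ beyond. In either case $(\hat x,\hat x_0)$ minimizes

$$
\Phi(x,x_0)=\frac1n\sum_\sigma\sup_{\xi\in\Xi}\big\{V((x,x_0),\xi)-\varphi(\|\xi-\xi^\sigma\|_p)\big\}.
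$$

The minimum is finite because $V$ is Lipschitz in $\xi$. By Lemma 1,

$$
\Phi(x,x_0)=c^\top x+\frac{x_0}2+\frac1n\sum_\sigma\max_{S\subseteq\mathcal D}\Big\{\rho\,\xi^\sigma(S)-\rho\,(x,x_0)(\mathcal N(S))+\psi^\sigma(S)\Big\},\tag{9}
$$

where

$$
\psi^\sigma(S)=\sup_{\xi\in\Xi}\big\{\rho(\xi(S)-\xi^\sigma(S))-\varphi(\|\xi-\xi^\sigma\|_p)\big\}.
$$

*The core is less exposed than the reserve.* In the last supremum it suffices to raise demands in $S$ and leave the others fixed. Hence $\psi^\sigma$ is monotone under inclusion. Let $\bar u\in(0,\infty]$ be the upper bound that $\Xi$ places on each coordinate, and for $s>0$ define

$$
\psi(s)=\sup\{\rho sy-\varphi(s^{1/p}y):y\in\mathbb R,\ 0\le y\le\bar u\}.
$$

Averaging a displacement over $S$ does not increase its norm. Thus $\psi^\sigma(S)\le\psi(|S|)$ for nonempty $S$, with equality if $\xi^\sigma$ vanishes on $S$. Put

$$
\Psi=\psi^\sigma(\mathcal D)-\psi(K),\qquad E=\psi(K+m_0)-\psi(K).
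$$

Both are nonnegative. The number $\Psi$ is finite, and it does not depend on $\sigma$ because the scenarios are permutations of one another. Also $\Psi\ge\psi(2K)-\psi(K)$. We claim that

$$
E\le\frac{2m_0}K\,\Psi.\tag{10}
$$

If $\omega\le p$, then $\psi$ is a supremum of convex functions of $s$, and (10) follows from convexity. Otherwise $\omega>p$ and $\bar u=\infty$. Then $\psi(s)$ is a nonnegative multiple of $s^b$, where $b=(1-1/p)/(1-1/\omega)\in[0,1)$. In this case

$$
E\le m_0\psi'(K)\le2m_0\psi'(2K)\le\frac{2m_0}K\big(\psi(2K)-\psi(K)\big),
$$

which again gives (10).

*A comparison decision.* Evaluate (9) at $(x^I,\Psi/\rho)$, where the core has no shortage on the sample. A set with no reserve site contributes at most $\psi(K)+E$. A set with a reserve site contributes at most $-\Psi+\psi^\sigma(\mathcal D)=\psi(K)$. Hence

$$
\Phi(\hat x,\hat x_0)\le c^\top x^I+\frac\Psi{2\rho}+\psi(K)+E.\tag{11}
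$$

We also have two lower bounds on the maximum in (9) at $(\hat x,\hat x_0)$:

$$
\rho\operatorname{sh}(\hat x,\xi^\sigma)+\psi(K)\qquad\text{and}\qquad\rho(1-|\hat x|-\hat x_0)+\psi(K)+\Psi.\tag{12}
$$

The first uses the isolated sites together with a set attaining the core shortage. The second uses $S=\mathcal D$.

*Suppose $\Psi\ge8\rho^2$.* By (10), $E\le\Psi/4$, so the right side of (11) is at most $1+\psi(K)+\Psi/2$. The second bound in (12) then gives $|\hat x|+\hat x_0\ge\Psi/(2\rho)\ge4\rho$. Therefore $F(\hat x,\hat x_0)\ge2\rho\ge F^*+\rho\delta$.

*Suppose $\Psi<8\rho^2$.* Combine the bounds in (12) with weights $1-1/(2\rho)$ and $1/(2\rho)$. The reserve supply cancels, and we obtain

$$
\begin{aligned}
\Phi(\hat x,\hat x_0)&\ge c^\top\hat x+\frac{1-|\hat x|}2+\frac{\rho-1/2}n\sum_\sigma\operatorname{sh}(\hat x,\xi^\sigma)+\frac\Psi{2\rho}+\psi(K)\\
&\ge c^\top x^I+\frac{\Gamma(\hat x)}2+\frac\Psi{2\rho}+\psi(K).
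\end{aligned}
$$

With (10) and (11), this gives $\Gamma(\hat x)\le2E\le32\rho^2m_0/K$. Lemma 3 and the choice of $K$ yield $\|\hat x-x^I\|_1\le q^{-3}$, and (8) completes the proof. □

**Remark 1.** In regime (b), the proof shows that every optimal solution has true cost at least $1+\rho-o(1)$. Allocating nothing costs $\rho$, and the optimum is at most $1$. Even with the best radius, these models are then worse than subcontracting all demand.

**Remark 2.** The exponent in regime (a) cannot be raised above one in either theorem. Both include SAA, by taking $\mathcal P=\{\mathbb Q\}$. All minimizers of $F$ and $F_n$ satisfy $|x|\le2\rho M$. For fixed $\rho$ and $M$, the usual covering argument [20] on this set shows that, with probability at least $0.99$, every SAA solution has excess cost below $\rho\delta$ after $O(G\delta^{-2}\ln(2/\delta))$ samples.

## 4 Yield ambiguity in supply allocation

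Remark 1 of [9], following Hanasusanto and Kuhn [13], notes that the reduction to SAA breaks down when random parameters multiply the first-stage decision. We now show that this distinction can change the required sample size from nearly linear to polylogarithmic. The proof combines two known tools: the regularization form of Wasserstein DRO [16] and the stability of strongly convex minimization [3, 19].

Let

$$
B=2\rho M,\qquad p=1+\ln(G+1),\qquad p_*=\frac{p}{p-1},\qquad \upsilon=\frac{m^{1/p_*}}{B}.
$$

Introduce parameters $\zeta\in\mathbb R^G$, and let facility $g$ deliver $(1+\upsilon\zeta_g)x_g$. We use formula (1) to define the cost, also when this quantity is negative. The true value of $\zeta$ is always zero, so the observations are $(0,\xi^\sigma)$.

**Theorem 3.** *Assume (A.1)–(A.3). Let $\hat x$ solve the DRO problem for $(\zeta,\xi)$ over the ball of order one, norm $L_p$, support $\mathbb R^{G+m}$, and radius $\varepsilon=(2/\upsilon)\sqrt{e\ln(G+1)/n}$. Then*

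$$
\mathbb E\,F(\hat x)-F^*\le14\rho^2M\sqrt{\frac{\ln(G+1)}n}.
$$

*Proof.* For a convex Lipschitz loss on the whole space, the worst-case expectation over an order-one ball is the sample average plus $\varepsilon$ times the Lipschitz modulus [16, Theorem 6.3]. Here the modulus is

$$
\max_{(\alpha,\beta)\in\Pi}\big\|\big((\upsilon x_g\alpha_g)_g,\ \beta\big)\big\|_{p_*}=\rho\upsilon R(x),\qquad\text{where}\quad R(x)=\|(x,B)\|_{p_*},
$$

because $\alpha=-\rho\mathbf 1$, $\beta=\rho\mathbf 1$ is feasible. Thus $\hat x$ minimizes $F_n+\lambda R$, with $\lambda=2\rho\sqrt{e\ln(G+1)/n}$. Comparison with $x=0$ shows that all minimizers of this function, and of $F$, satisfy $|x|\le B$.

We next show that $R$ is strongly convex on $\{x\geq0:|x|\le B\}$. Let $v=(x,B)$ with $x>0$, and let $u$ be a direction with last coordinate zero. Put $w_i=(v_i/R(x))^{p_*}$ and $b=\sum_iw_iu_i/v_i$. The second derivative of $R$ along $u$ is

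$$
(p_*-1)R(x)\sum_iw_i\Big(\frac{u_i}{v_i}-b\Big)^2\ \ge\ \frac{(p_*-1)\,\|u-bv\|_1^2}{R(x)^{p_*-1}\sum_iv_i^{2-p_*}},
$$

by the Cauchy–Schwarz inequality. For the numerator,

$$
\|u-bv\|_1\ge\|u\|_1-|b|\,|x|+|b|B\ge\|u\|_1.
$$

For the denominator, concavity gives $\sum_iv_i^{2-p_*}\le(G+1)^{p_*-1}|v|^{2-p_*}=e|v|^{2-p_*}$, and $R(x)\le|v|\le2B$. So $R$ is strongly convex in the $L_1$-norm with modulus $\mu=1/(2eB\ln(G+1))$. Continuity extends this to the boundary.

Let $\hat x'$ be the solution after one observation is replaced. Adding the strong convexity inequalities at $\hat x$ and $\hat x'$ gives

$$
\lambda\mu\|\hat x-\hat x'\|_1^2\le\frac{2\rho}n\|\hat x-\hat x'\|_1.
$$

The replacement therefore changes the cost in any scenario by at most $2\rho^2/(\lambda\mu n)=\lambda B$. Exchanging an observation with an independent copy yields $\mathbb E[F(\hat x)-F_n(\hat x)]\le\lambda B$.

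Finally, let $x^*$ minimize $F$. Since $R$ takes values in $[B,2B]$ on this set, $F_n(\hat x)\le F_n(x^*)+\lambda B$. Hence $\mathbb EF(\hat x)-F^*\le2\lambda B$, which implies the stated bound. □

**Remark 3.** The model of Theorem 3 is the SAA problem with one convex norm term added, so it needs no mixed-integer or non-convex separation. On the instances of Theorems 1 and 2, it reaches expected excess cost $\rho\delta/100$ with $O((\ln G)^{4\kappa+5})$ samples in regime (a), and with $O(\ln G)$ samples in regime (b).

## 5 Conclusions

Box supports and quadratic transport costs can change the SAA decision. However, for supply allocation at inverse polylogarithmic accuracy, the models tested in [9] share the nearly linear worst-case dependence of SAA on the number of facilities, whatever the radius. With one first-stage equation and unfavorable tie-breaking, the same holds for all label-blind ambiguity sets. Under (A.1)–(A.3), adding ambiguity about yields reduces the dependence to polylogarithmic.

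Two questions remain open. We do not know whether a lower bound polynomial in $G$ holds at constant accuracy. Our results also do not cover ambiguity sets for demand that use the network to distinguish sites with equal histories.
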